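\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corol}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}[section]

\newcommand{\Rplus}{\mathbb{R}_+}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\RD}{\mathsf{RD}}
\newcommand{\RACI}{\mathcal{R}_{\mathsf{ACI}}}
\newcommand{\RGW}{\mathcal{R}_{\mathsf{GW}}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Assisted Common Information:\\ A Direct Route to the Gray-Wyner Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prabhakaran and Prabhakaran showed that, for a memoryless pair of sources
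on finite alphabets, one obtains the assisted residual information region
by applying an affine map to the Gray-Wyner region and closing the image
upwards. Their proof compares the single-letter characterizations of the
two regions, and so depends on two network coding theorems.

This note proves the same result from the operational definitions, using
neither characterization. The public message of a Gray-Wyner code serves as
the common random variable of the assisted system, and vice versa. The only
coding operation is to send the position of a sequence in a list, and the
analysis rests on Fano's inequality and the weak law of large numbers.
\end{abstract}

\section{Introduction}

Suppose $W$ is a function of a pair of random variables $(X,Y)$. Then
\[ H(W)+H(X|W)=H(X)+H(W|X). \]
The left side is the cost of describing $W$ and then using it to describe
$X$. It exceeds $H(X)$ by exactly the cost of describing $W$ to someone who
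already holds $X$. We show that this observation, applied to blocks of
source symbols, explains the relationship between two coding systems.

In the Gray-Wyner system~\cite{GrayWy74}, an encoder delivers $X^n$ to one
decoder and $Y^n$ to another, using a public message and two private ones.
In the assisted common information system of Prabhakaran and
Prabhakaran~\cite{PP10}, which extends the setting of G\'acs and
K\"orner~\cite{GacsKo73}, two users already hold $X^n$ and $Y^n$. A genie
who sees both helps them agree on a random variable that leaves little
conditional dependence between the sequences. The main theorem
of~\cite{PP11} (Theorem~III.1 there) expresses the rate region of the
second system through that of the first.

The proof in~\cite{PP11} is a short calculation once two coding theorems
are granted. One is the single-letter characterization of the Gray-Wyner
region, usually proved by covering the source with a random codebook. The
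other is that of the assisted region, sketched in~\cite{PP10} and proved
in~\cite[Theorem~3.1]{PP14}, whose achievability part builds on Wyner-Ziv
coding~\cite{WynerZi76}. Each also needs a single-letter converse and a
cardinality bound. The later treatments we know of also relate the regions
through single-letter expressions: the journal version uses the region of
tension~\cite[Corollary~3.2 and Theorem~4.3]{PP14}, and Li and El~Gamal use
their mutual information region~\cite[Proposition~2]{LiEl17}.

Our point is that the regions can be compared without computing either one.
A single-letter formula involves a randomized auxiliary variable, and a
codebook is needed to turn it into something a deterministic encoder can
produce. If we start instead from a code for the other system, we are handed
a variable $W$ that is already a function of the sources. It only has to be
conveyed losslessly. Moreover, in both systems the sender knows everything
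that the receivers know, so no binning is needed. Random codebooks, the
covering and packing lemmas, both single-letterizations and Carath\'eodory's
theorem thus drop out. The characterization of the assisted region, an
input to the earlier proof, becomes a corollary of Gray and Wyner's theorem.

The tools we use are classical. Describing rate regions by entropies of
functions of source blocks is a standard technique; see Csisz\'ar and
K\"orner~\cite{CsiszarKo80}. A related multi-letter description of the
Gray-Wyner region, with randomized auxiliaries, is
in~\cite[Proposition~4]{LiEl17}. The entropy bounds that we extract from a
given code are the opening steps of the known
converses~\cite{GrayWy74,PP10,PP14}, and identity~\eqref{eq:identity} below
is the deterministic case of the identities used in~\cite{PP11}. Our
contribution is to show that these steps alone suffice.

\section{Preliminaries}

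Throughout, $(X,Y)$ has an arbitrary distribution on a finite set
$\sX\times\sY$, and $(X^n,Y^n)$ consists of $n$ independent copies of it.
Logarithms are to base~2, and $H_2$ is the binary entropy function. Vectors
are compared coordinate by coordinate, and $\one=(1,1,1)$. The
\emph{increasing hull} of $S\subseteq\mathbb{R}^3$ is $i(S)=S+\Rplus^3$.
All encoders and decoders are deterministic. At block length $n$, a
\emph{message of rate $R$} is a function of $(X^n,Y^n)$ taking at most
$2^{nR}$ values.

\subsection{Assisted Common Information System}

The genie sends a message $M_1$ to the user holding $X^n$ and a message
$M_2$ to the user holding $Y^n$. The users output integers
$W_1=g_1(X^n,M_1)$ and $W_2=g_2(Y^n,M_2)$.

\begin{defn}
The \emph{assisted residual information region} $\RACI$ consists of the
triples $(R_1,R_2,R_\RD)\in\Rplus^3$ with the following property. For every
$\epsilon>0$ there is a code, of some block length $n$, in which $M_k$ has
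rate $R_k+\epsilon$ for $k=1,2$, and
\begin{align}
\Pr(W_1\neq W_2)&\leq\epsilon,\label{eq:agree}\\
I(X^n;Y^n|W_1)&\leq n(R_\RD+\epsilon).\label{eq:residual}
\end{align}
\end{defn}

\subsection{Gray-Wyner System}

The encoder produces private messages $M_\A,M_\B$ and a public message
$M_\C$. One decoder estimates $X^n$ from $(M_\A,M_\C)$, and the other
estimates $Y^n$ from $(M_\B,M_\C)$.

\begin{defn}
The \emph{Gray-Wyner region} $\RGW$ consists of the triples
$(R_\A,R_\B,R_\C)\in\Rplus^3$ with the following property. For every
$\epsilon>0$ there is a code, of some block length $n$, in which $M_k$ has
rate $R_k+\epsilon$ for $k=\A,\B,\C$, and each decoder errs with
probability at most $\epsilon$.
\end{defn}

These are the regions of~\cite{PP11}.\footnote{One may instead require
codes at all large block lengths, as in~\cite{PP14}. The proof covers this
convention too, since the codes of length $mn$ built for
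Lemma~\ref{lem:both} extend to length $mn+j$ for $0\leq j<n$. In the
Gray-Wyner system, append the last $j$ source pairs to the public message.
In the assisted system, ignore them, which adds $jI(X;Y)$ to the residual
information. Both costs stay bounded as $m\to\infty$.}
Each clearly equals its own increasing hull. Each is also closed, because a
code for one triple with tolerance $\epsilon/2$ is a code with tolerance
$\epsilon$ for any triple within $\epsilon/2$ of it in every coordinate.

\subsection{Known Facts}

We need the two halves of a textbook fact: conveying $S$ costs $H(S|T)$
when $T$ is available at both ends. Both halves are proved in the appendix,
along with the results of the next section.

\begin{prop}\label{prop:list}
Let $(S^m,T^m)$ be $m$ independent copies of a finite-valued pair $(S,T)$,
and let $\eta>0$. There is a function $M$ of $(S^m,T^m)$, with at most
$2^{m(H(S|T)+\eta)}$ values, such that $S^m$ can be recovered from
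$(T^m,M)$ with error probability tending to $0$ as $m\to\infty$.
\end{prop}

\begin{prop}\label{prop:fano}
Let $S,T$ be functions of $(X^n,Y^n)$, and let $0<\epsilon\leq1/2$. Suppose
$S$ can be recovered, with error probability at most $\epsilon$, from $T$
and a message $M$ of rate $R+\epsilon$. Then $H(S|T)\leq n(R+\delta)$, where
\[ \delta=\delta(\epsilon)\triangleq
   \epsilon+H_2(\epsilon)+\epsilon\log(|\sX||\sY|). \]
\end{prop}

Note that $\delta$ does not depend on $n$, and that $\delta\to0$ as
$\epsilon\to0$.

\section{Passing between the Two Systems}

\begin{thm}[\cite{PP11}]\label{thm:affine}
For any pair $(X,Y)$ on finite alphabets,
\[ \RACI=i\big(f(\RGW)\big), \]
where
\[
f\left(\begin{bmatrix}R_\A\\R_\B\\R_\C\end{bmatrix}\right)\triangleq
\begin{bmatrix}R_\A+R_\C-H(X)\\R_\B+R_\C-H(Y)\\
R_\A+R_\B+R_\C-H(X,Y)\end{bmatrix}.
\]
\end{thm}

To see where $f$ comes from, let $W$ be a function of $(X^n,Y^n)$ and put
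\[ \rho(W)\triangleq\tfrac1n\big(H(X^n|W),\,H(Y^n|W),\,H(W)\big). \]
Then
\begin{equation}\label{eq:identity}
f(\rho(W))=\tfrac1n\big(H(W|X^n),H(W|Y^n),I(X^n;Y^n|W)\big).
\end{equation}
The first two coordinates are the chain rule with which we began. The third
follows from $nH(X,Y)-H(W)=H(X^n,Y^n|W)$.

So $\rho(W)$ lists the costs of using $W$ as the public message, and
$f(\rho(W))$ lists the costs of using it as the common random variable.
Both triples can be attained.

\begin{lem}\label{lem:both}
For every $n$ and every function $W$ of $(X^n,Y^n)$,
\[ \rho(W)\in\RGW\quad\text{and}\quad f(\rho(W))\in\RACI. \]
\end{lem}

The theorem follows by taking $W=M_\C$ in one direction and $W=W_1$ in the
other.

This argument does not by itself give a computable formula for either
region, but it transfers such a formula from one to the other. Let
$\mathcal P$ be the set of conditional distributions $p_{U|X,Y}$ in which
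$U$ takes at most $|\sX||\sY|+2$ values. Gray and Wyner's
theorem~\cite{GrayWy74} states that $\RGW$ is the increasing hull of the
triples $(H(X|U),H(Y|U),I(X,Y;U))$ with $p_{U|X,Y}\in\mathcal P$. We use it
only to recover the following result.

\begin{corol}[\cite{PP10,PP14}]\label{cor:single}
For any pair $(X,Y)$ on finite alphabets, $\RACI$ is the increasing hull of
the triples
\[ \big(I(Y;U|X),\,I(X;U|Y),\,I(X;Y|U)\big),
   \quad p_{U|X,Y}\in\mathcal P. \]
\end{corol}

\appendix

\begin{IEEEproof}[Proof of Proposition~\ref{prop:list}]
Given $T^m$, list in a fixed order the sequences $s^m$ with
$p(s^m|T^m)\geq2^{-m(H(S|T)+\eta)}$. There are at most
$2^{m(H(S|T)+\eta)}$ of them. Let $M$ be the position of $S^m$ in the list,
or $1$ if it is absent. By the weak law of large numbers,
$-\frac1m\log p(S^m|T^m)\to H(S|T)$ in probability, so $S^m$ is in the list
with probability tending to~$1$.
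\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:fano}]
Since $S$ takes at most $(|\sX||\sY|)^n$ values, Fano's inequality gives
\begin{align*}
H(S|T)&\leq H(M)+H(S|T,M)\\
&\leq n(R+\epsilon)+H_2(\epsilon)+\epsilon n\log(|\sX||\sY|),
\end{align*}
which is at most $n(R+\delta)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:both}]
Fix $\epsilon>0$, and let $(\bX,\bY,\bW)$ consist of $m$ independent copies
of $(X^n,Y^n,W)$. We build codes of block length $mn$ from
Proposition~\ref{prop:list} with $\eta=n\epsilon$, and let $m\to\infty$. In
either system the sender sees $(\bX,\bY)$, and hence knows $\bW$.

\emph{Gray-Wyner system.} Encode $\bW$ as $M_\C$ (with $T$ constant), $\bX$
given $\bW$ as $M_\A$, and $\bY$ given $\bW$ as $M_\B$. The rates are
$\rho(W)+\epsilon\one$. Each decoder recovers first $\bW$ and then its own
source, with vanishing error probability. Hence $\rho(W)\in\RGW$.

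\emph{Assisted system.} Encode $\bW$ given $\bX$ as $M_1$, and $\bW$ given
$\bY$ as $M_2$. The rates are the first two coordinates
of~\eqref{eq:identity}, plus $\epsilon$. The users output their estimates
$W_1,W_2$ of $\bW$, under a common numbering of its values. Both are
correct with probability tending to $1$, which gives~\eqref{eq:agree}.
Since $M_1$ is a function of $(\bX,\bW)$, so is $W_1$. Therefore
\begin{align*}
I(\bX;\bY|W_1)
&\leq I(\bW;\bY|W_1)+I(\bX;\bY|\bW,W_1)\\
&\leq H(\bW|W_1)+I(\bX,W_1;\bY|\bW)\\
&= H(\bW|W_1)+I(\bX;\bY|\bW)\\
&= o(m)+m\,I(X^n;Y^n|W),
\end{align*}
where the last step uses Fano's inequality and the independence of the
copies. For large $m$ this gives~\eqref{eq:residual} at block length $mn$,
with $R_\RD$ the third coordinate of~\eqref{eq:identity}. Hence
$f(\rho(W))\in\RACI$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:affine}]

$\supseteq$: Let $R\in\RGW$. Take a code for $R$ with tolerance
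$\epsilon\leq1/2$, and set $W=M_\C$. Then $H(W)\leq n(R_\C+\epsilon)$, and
Proposition~\ref{prop:fano} applies to $(S,T,M)=(X^n,W,M_\A)$ and to
$(Y^n,W,M_\B)$. Thus $\rho(W)\leq R+\delta\one$, and so
\[ f(\rho(W))\leq f(R)+3\delta\one. \]
The left side lies in $\RACI$ by Lemma~\ref{lem:both}, and hence so does
the right side. Let $\epsilon\to0$. Since $\RACI$ is closed, it contains
$f(R)$, and therefore every point above $f(R)$.

$\subseteq$: Let $r\in\RACI$. Take a code for $r$ with tolerance
$\epsilon\leq1/2$, and set $W=W_1$. The first user recovers $W$ exactly, and
by~\eqref{eq:agree} the second errs with probability at most $\epsilon$. So
Proposition~\ref{prop:fano} applies to $(S,T,M)=(W,X^n,M_1)$ and to
$(W,Y^n,M_2)$. Together with~\eqref{eq:residual} and~\eqref{eq:identity},
this gives
\[ f(\rho(W))\leq r+\delta\one. \]
By Lemma~\ref{lem:both}, $\rho(W)$ lies in the compact set
$\RGW\cap[0,H(X,Y)]^3$. Along some sequence $\epsilon\to0$, these points
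therefore converge to a point $R\in\RGW$, and $f(R)\leq r$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:single}]
The map $f$ preserves the coordinatewise order, so $i(f(i(S)))=i(f(S))$ for
every set $S$. By Theorem~\ref{thm:affine} and Gray and Wyner's theorem, it
remains to evaluate $f$ at $(H(X|U),H(Y|U),I(X,Y;U))$. The three
coordinates are
\begin{align*}
I(X,Y;U)-I(X;U)&=I(Y;U|X),\\
I(X,Y;U)-I(Y;U)&=I(X;U|Y),\\
H(X|U)+H(Y|U)-H(X,Y|U)&=I(X;Y|U),
\end{align*}
as claimed.
\end{IEEEproof}

\begin{thebibliography}{9}

\bibitem{GrayWy74}
R.~M. Gray and A.~D. Wyner, ``Source coding for a simple network,''
\emph{Bell System Technical Journal}, vol.~53, no.~9, 1974.

\bibitem{PP10}
V.~M. Prabhakaran and M.~M. Prabhakaran, ``Assisted common information with
applications to secure two-party computation,'' in \emph{Proc. IEEE ISIT},
2010. arXiv:1002.1916.

\bibitem{GacsKo73}
P.~G\'acs and J.~K\"orner, ``Common information is far less than mutual
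information,'' \emph{Problems of Control and Information Theory}, vol.~2,
no.~2, 1973.

\bibitem{PP11}
V.~M. Prabhakaran and M.~M. Prabhakaran, ``Assisted common information:
Further results,'' in \emph{Proc. IEEE ISIT}, 2011. arXiv:1105.6163.

\bibitem{PP14}
V.~M. Prabhakaran and M.~M. Prabhakaran, ``Assisted common information with
an application to secure two-party sampling,'' \emph{IEEE Trans. Inf.
Theory}, vol.~60, no.~6, 2014. arXiv:1206.1282.

\bibitem{WynerZi76}
A.~D. Wyner and J.~Ziv, ``The rate-distortion function for source coding
with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory},
vol.~22, no.~1, 1976.

\bibitem{LiEl17}
C.~T. Li and A.~El~Gamal, ``Extended Gray-Wyner system with complementary
causal side information,'' 2017. arXiv:1701.03207.

\bibitem{CsiszarKo80}
I.~Csisz\'ar and J.~K\"orner, ``Towards a general theory of source
networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~26, no.~2, 1980.

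\end{thebibliography}

\end{document}
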